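# Overfitting the Common Noise: Sample Complexity of Lipschitz Population-Dependent Controls on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

A population-dependent control can be trained by minimizing its average cost over $M$ sampled paths of the common noise. We ask whether such a control, even with a fixed Lipschitz constant, can use the population to recognize its training paths, and how much this distorts the cost. We answer the question for mean field control on the $d$-dimensional torus, with bounded Lipschitz data, nondegenerate additive noises and a positive $C^2$ initial density. For $d\ge3$, the worst-case error has exact order $(\log M)^{-1-3/d}$. For $d=2$ and $d=1$, its order is $(\log M)^{-5/2}$ and $(\log M)^{-5}$ respectively, up to powers of $\log\log M$. The upper bounds are uniform over the Lipschitz class. For the lower bounds, we build a control that records the recent noise in the fine structure of the population, identifies the training path, and bets on its future. The same rates hold with $N$ particles per population once $N$ exceeds a suitable power of $\log M$.

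## 1 Introduction

Mean field control (MFC) describes a large population of cooperating agents. A standard numerical approach is to simulate the population and minimize the simulated cost over feedback controls [11, 4]. Under common noise the population distribution is random, and the control generally has to depend on it. Dayanıklı, Laurière and Zhang [6] therefore work with the class $\mathbb V$ of controls that are $V$-Lipschitz in time, state and distribution. Their training objective averages the costs of $M$ populations of $N$ particles, and they leave its sample complexity for future work.

The class $\mathbb V$ has an unusual feature: a control reads an infinite-dimensional variable that it also steers. This suggests a specific question. *Can a Lipschitz control use the population as a memory in order to recognize which training scenario it is in, and how much can it gain?* The answer is not obvious. Idiosyncratic noise erases fine structure quickly, and the Lipschitz bound limits both writing and reading.

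The best bound that we can extract from earlier work is of order $(\log M)^{-1/2}$. It holds because the cost is Lipschitz in the noise path, and the empirical Wiener measure converges at that rate in Wasserstein distance [8, 2]. That bound leaves open whether the true rate is a power of $M$.

We make three contributions, in the setting of Section 2.

First, we prove that the sampling error is at most $(\log M)^{-\gamma_d+o(1)}$ uniformly over $\mathbb V$, where
$$\gamma_1=5,\qquad \gamma_d=1+3/d\quad(d\ge2).$$
The main step shows that quantizing the population at each *single* time is enough, although the control may depend on the whole sample.

Second, we show that these exponents are optimal in every dimension, with bounds matching up to constants for $d\ge3$. For $d\geq3$, minimizing the sampled cost to accuracy $\varepsilon$ thus takes $\exp(\Theta(\varepsilon^{-d/(d+3)}))$ populations in the worst case.

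Third, we show that a number of particles polynomial in $1/\varepsilon$ suffices in each population.

Section 2 sets up the problem. Section 3 states the main theorem and proves the upper bound, using estimates from Appendix A. Section 4 constructs the memorizing control, and Section 5 applies it to two examples. Section 6 concludes, and Section 7 discusses related work.

## 2 Background

The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. We identify measures with their densities. The action space $\mathcal A$ is Euclidean. Fix $T,V>0$, and let $\mathbb V$ be the set of maps $v:[0,T]\times\mathbb T^d\times\mathcal P(\mathbb T^d)\to\mathcal A$ that are $V$-Lipschitz for the metric $|t-t'|+|x-x'|+\mathcal W_2(\mu,\mu')$.

Let $W,W^0$ be independent $d$-dimensional Brownian motions, independent of $X_0\sim\mu_0$. For a deterministic bounded measurable path $w$, consider the McKean–Vlasov equation
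$$X_t=X_0+\int_0^tb(s,X_s,A_s,\mu_s)\,ds+\sigma W_t+w_t,\qquad A_t=v(t,X_t,\mu_t),\quad \mu_t=\mathrm{Law}(X_t),$$
with cost
$$\mathcal J(v,w)=\mathbb E\Big[\int_0^Tf(t,X_t,A_t,\mu_t)\,dt+g(X_T,\mu_T)\Big].$$
A *scenario* is a realization of $w=\sigma_0W^0$. In that case $\mu_t$ is the conditional law of the state given the common noise.

**Problem 1 (MFC with common noise).** *Minimize $J(v)=\mathbb E\,\mathcal J(v,\sigma_0W^0)$ over $v\in\mathbb V$.*

**Standing assumption.** The functions $b,f,g$ are bounded and Lipschitz, $\sigma,\sigma_0>0$, and $\mu_0$ has a positive $C^2$ density.

Constants $c,C>0$ may depend on these data and on $d,T,V$. They never depend on $v,M,N$ or on discretization parameters.

**The moving frame.** Write $\|\cdot\|_a$ for the norm of the Sobolev space $H^a(\mathbb T^d)$. Set $H=H^{-1}$, $\|\cdot\|=\|\cdot\|_{-1}$, $\kappa=\sigma^2/2$ and $S_t=e^{\kappa t\Delta}$. Let $\mathsf T_y$ denote translation of measures by $y$, and let $\beta(t,x,\mu)=b(t,x,v(t,x,\mu),\mu)$. Then $\nu_t=\mathrm{Law}(X_t-w_t)$ solves
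$$\nu_t=S_t\mu_0+\int_0^tS_{t-s}G(s,w_s,\nu_s)\,ds,\qquad G(t,y,\nu)=-\operatorname{div}\big(\nu\,\beta(t,\cdot+y,\mathsf T_y\nu)\big).\tag{1}$$
We call a solution of (1), for any bounded measurable $w$, a *trajectory*.

Since $\operatorname{div}_x\beta$ is bounded, the maximum principle keeps all trajectories in a fixed set $\mathcal K$ of the form $\{\text{probability densities }\nu: c\le\nu\le C\}$. On such a set, $\mathcal W_2$ and the distance of $H$ are equivalent [16]. The set $\mathcal K$ is closed and convex in $H$. We extend functions on $\mathcal K$ to $H$ by composing with the metric projection.

**Lemma 2.1.** *The following hold uniformly over controls and trajectories.*

*(a) $G$ is bounded in $H$ and Lipschitz in $(t,y)$ with values in $H$. Moreover, $\|G(t,y,z)-G(t,y,z')\|_{-2}\le C\|z-z'\|$.*

*(b) $\mathcal J(v,w)=\int_0^TF(t,w_t,\nu_t)\,dt+F_T(w_T,\nu_T)$, with $F,F_T$ bounded and Lipschitz.*

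*(c) $\Psi(s,y)=G(s,y,\nu_s)$ is bounded in $L^2$, and $\|\Psi(s+\delta,y)-\Psi(s,y)\|\le C\delta\log(e+1/\delta)$.*

The proof is in Appendix A. We also use the spectral bounds
$$\|S_tz\|\le Ct^{-1/2}\|z\|_{-2},\qquad \|S_{t+\delta}-S_t\|_{H^a\to H^a}\le\min(1,\delta/t).\tag{2}$$
The second one shows that $t\mapsto S_t\mu_0+\int_0^tS_{t-s}\phi_s\,ds$ is $\frac12$-Hölder in $H$, uniformly over $\sup_s\|\phi_s\|\le C$.

Finally, we recall the singular Gronwall lemma [13, Lemma 7.1.1]. For bounded nonnegative $\phi$ and $R$,
$$\phi_t\le R_t+C\int_0^t\frac{\phi_s\,ds}{\sqrt{t-s}}\ \ \text{for all }t\quad\Longrightarrow\quad\phi_t\le R_t+C'\int_0^t\frac{R_s\,ds}{\sqrt{t-s}}.\tag{3}$$

## 3 Sensitivity to scenario sampling

### 3.1 Sampled problem and main result

**Problem 2 (MFC with $M$ scenarios).** *Given independent scenarios $w^1,\dots,w^M$, minimize over $v\in\mathbb V$*
$$J_M(v)=\frac1M\sum_{j=1}^M\mathcal J(v,w^j).$$

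For $M\ge16$, put $L=\log M$ and define the following rates, where $q$ is a sufficiently large absolute constant.

| Dimension | $\underline\rho_M$ | $\overline\rho_M$ |
|---|---|---|
| $d=1$ | $L^{-5}$ | $L^{-5}(\log L)^q$ |
| $d=2$ | $L^{-5/2}/\log L$ | $L^{-5/2}$ |
| $d\ge3$ | $L^{-1-3/d}$ | $L^{-1-3/d}$ |

**Theorem 3.1.** *(i) Under the standing assumption,*
$$\mathbb E\sup_{v\in\mathbb V}|J_M(v)-J(v)|\le C\overline\rho_M.$$
*In particular, $\mathbb E|\inf_{\mathbb V}J_M-\inf_{\mathbb V}J|\le C\overline\rho_M$, and every measurably chosen $\eta$-minimizer $\hat v$ of $J_M$ satisfies $\mathbb EJ(\hat v)\le\inf_{\mathbb V}J+\eta+2C\overline\rho_M$.*

*(ii) For every $d\ge1$ and $T,V,\sigma,\sigma_0>0$, there are data satisfying the standing assumption such that, for all $M\geq16$,*
$$\mathbb E\inf_{\mathbb V}J_M\le\inf_{\mathbb V}J-c\underline\rho_M.$$

*(iii) There are also such data for which, for all $M\ge16$ and every sample, some exact minimizer $\hat v$ of $J_M$ satisfies $J(\hat v)\ge\inf_{\mathbb V}J+c\underline\rho_M$.*

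Parts (ii) and (iii) are proved in Section 5.

### 3.2 From quantization to uniform convergence

We say that a random element of $H$ has a *$(K,\varepsilon)$-code* if its root mean square distance to some deterministic set of at most $K$ points is at most $\varepsilon$. Part (i) rests on two propositions.

**Proposition 3.2.** *Let $(\mathsf b_k,\varepsilon_k)=(k^d,k^{-d-3})$ if $d\ge2$. If $d=1$, let $(\mathsf b_k,\varepsilon_k)=(k\log^{q_0}k,\ k^{-5}\log^{q_0}k)$, with $q_0$ a sufficiently large absolute constant. For every $v\in\mathbb V$, $t\le T$ and $k\in\{2,4,8,\dots\}$, the variable $\nu_t$ has an $(e^{C\mathsf b_k},C\varepsilon_k)$-code.*

The proof is in Appendix A. These codes depend on $v$ and are accurate only on average over the noise. A control chosen after seeing the sample might make its own code inaccurate on that sample. The next result overcomes this difficulty.

**Proposition 3.3.** *Let $0<\varepsilon\le1/2$. If $\nu_t$ has a $(K,\varepsilon)$-code for every $v\in\mathbb V$ and $t\le T$, then*
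$$\mathbb E\sup_{\mathbb V}|J_M-J|\le C\varepsilon+CK\varepsilon^{-d-5}M^{-1/2}.$$

*Proof.* Let $n=\lceil\varepsilon^{-2}\rceil$ and $t_i=iT/n$. For each $v$, fix a code $\zeta^v_{i,1},\dots,\zeta^v_{i,K}$ for $\nu^v_{t_i}$. By projection we may take it in $\mathcal K$.

Fix an $\varepsilon$-net $\mathcal Y$ of $\mathbb T^d$ with at most $C\varepsilon^{-d}$ points. On $(t_{i-1},t_i]$, let $y_t$ be the point of $\mathcal Y$ nearest to $w_{t_i}$. Define
$$|\phi|_*=\|\phi_T\|+\int_0^T(T-t)^{-1/2}\|\phi_t\|\,dt,\qquad \eta(w)=\varepsilon+|\operatorname{dist}_{\mathbb T^d}(w,y)|_*,$$
with absolute values for scalar $\phi$. Then $\mathbb E\eta(w)\le C\varepsilon$. The integral operator in (3) is bounded for $|\cdot|_*$, because $\int_s^T(T-t)^{-1/2}(t-s)^{-1/2}dt=\pi$.

*Step 1: residuals measure accuracy.* Given labels $\alpha\in\{1,\dots,K\}^n$, set $\zeta^v_t=\zeta^v_{i,\alpha_i}$ on $(t_{i-1},t_i]$, and
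$$R^v_t=\zeta^v_t-S_t\mu_0-\int_0^tS_{t-s}G^v(s,y_s,\zeta^v_s)\,ds.$$
Let $\bar R^v_t=R^v_{t_i}$ on $(t_{i-1},t_i]$. By the Hölder bound following (2), $\|R^v_t-\bar R^v_t\|\le C\varepsilon$. Comparing with (1) gives
$$\|\zeta^v_t-\nu^v_t-R^v_t\|\le C\eta(w)+C\int_0^t(t-s)^{-1/2}\|\zeta^v_s-\nu^v_s\|\,ds.$$
Using (3) for the first inequality below and the triangle inequality for the second, we obtain
$$|\zeta^v-\nu^v|_*\le C\big(|\bar R^v|_*+\eta(w)\big),\qquad |\bar R^v|_*\le C\big(|\zeta^v-\nu^v|_*+\eta(w)\big).\tag{4}$$

*Step 2: finitely many types of controls.* Associate with $v$ the table of vectors
$$\zeta^v_{i,a}-S_{t_i}\mu_0,\qquad-\int_{t_{l-1}}^{t_l}S_{t_i-s}G^v(s,y,\zeta^v_{l,a})\,ds\qquad(l\le i\le n,\ a\le K,\ y\in\mathcal Y).$$
It has at most $CK\varepsilon^{-d-4}$ entries, all uniformly bounded. Record all their pairwise inner products. Record also the numbers $\int_{t_{l-1}}^{t_l}F^v(s,y,\zeta^v_{l,a})\,ds$ and $F^v_T(y,\zeta^v_{n,a})$.

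The *type* of $v$ is this list of numbers, rounded down to multiples of $\varepsilon^2/(n+1)^2$. The number $\mathsf N$ of types satisfies $\log(2\mathsf N)\le CK^2\varepsilon^{-2d-10}$.

Let $v,v'$ have the same type, and use the same $w$ and $\alpha$ for both. Each $R_{t_i}$ is a sum of at most $n+1$ table entries, so
$$\big|\,\|R^v_{t_i}\|^2-\|R^{v'}_{t_i}\|^2\big|\le\varepsilon^2.$$
The two inequalities in (4) therefore give $|\zeta^v-\nu^v|_*\le C(|\zeta^{v'}-\nu^{v'}|_*+\eta(w))$. The costs evaluated along $(y,\zeta^v)$ and $(y,\zeta^{v'})$ differ by at most $\varepsilon$. By Lemma 2.1(b),
$$|\mathcal J(v,w)-\mathcal J(v',w)|\le C\big(|\zeta^{v'}-\nu^{v'}|_*+\eta(w)\big).$$

*Step 3: conclusion.* Choose $\alpha_i$ to label the codeword nearest to $\nu^{v'}_{t_i}$. The right side becomes a uniformly bounded function $\mathsf B_{v'}(w)$ that does not depend on $v$ and has expectation at most $C\varepsilon$. Taking one representative $v'$ of each type,
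$$\sup_{\mathbb V}|J_M-J|\le\max_{v'}\Big(|J_M(v')-J(v')|+\frac1M\sum_j\mathsf B_{v'}(w^j)+\mathbb E\mathsf B_{v'}\Big).$$
Hoeffding's maximal inequality bounds the expectation by $C\varepsilon+C\sqrt{\log(2\mathsf N)/M}$. ∎

*Proof of Theorem 3.1(i).* We may assume that $M$ is large. Take the largest $k$ in Proposition 3.2 for which $e^{C\mathsf b_k}\le M^{1/4}$. Then $\varepsilon_k\le C\overline\rho_M$, with $q=6q_0$. The second term in Proposition 3.3 is at most $CM^{-1/4}L^C$, which is negligible. ∎

**Remark 3.4.** On $\mathbb R^d$, with bounded Lipschitz data, any $\mu_0\in\mathcal P_2(\mathbb R^d)$ and any $\sigma\ge0$, the same argument gives $\mathbb E\sup_{\mathbb V}|J_M-J|\le C/\log M$.

To see this, let $H$ be the space of square integrable functions of $(X_0,W)$. Then $z_t=X_t-X_0-\sigma W_t-w_t$ solves an equation of the form (1), with $S_t=\mathrm{Id}$ and with $G$ bounded and Lipschitz in $(y,z)$. Lemma A.1 on $[0,T]$ gives $(e^{Cn},C/n)$-codes. In Proposition 3.3, take $\mathcal K$ to be a ball, take $\mathcal Y$ to be an $\varepsilon$-net of $\{|y|\le1/\varepsilon\}$, and cap $\mathsf B_{v'}$ at $2\sup|\mathcal J|$.

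### 3.3 $N$-particle approximation

**Problem 3 ($M$ populations of $N$ particles).** *In each scenario $w^j$, run $N$ particles with independent initial states and idiosyncratic noises, replacing $\mu_t$ by their empirical distribution in $v,b,f,g$. Minimize over $\mathbb V$ the realized cost $J_{M,N}(v)$, averaged over all $MN$ particles.*

This is the continuous-time version of the objective in [6].

**Proposition 3.5.** $\mathbb E\sup_{\mathbb V}|J_{M,N}-J_M|\le CN^{-1/(4d+8)}$.

The proof, in Appendix A, is a standard covering argument, and the exponent is not optimized. Since $\underline\rho_M\ge cL^{-5}$, it has the following consequence.

**Corollary 3.6.** *If $N\ge C(\log M)^{20d+40}$, then parts (i) and (ii) of Theorem 3.1 hold with $J_{M,N}$ in place of $J_M$.*

## 4 Method: storing the scenario in the population

In this section and the next, $\mathcal A=\mathbb R^2$ and
$$b(t,x,a,\mu)=\operatorname{clip}(a_1)\,e_1,\qquad\mu_0(x)=1+\frac1{4d}\sum_{i=1}^d\cos x_i,$$
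where $\operatorname{clip}$ is truncation to $[-1,1]$.

**The fingerprint.** Let $k$ be a large integer. Let $n$ be the smallest perfect square that is at least
$$k^2\ \ (d=1),\qquad k^2\log k\ \ (d=2),\qquad k^d\ \ (d\ge3).$$
This choice ensures that
$$n\ge k^d,\qquad\sum_{i=1}^ni^{-d/2}\le Cnk^{-d}.\tag{5}$$
The sum counts returns of a $d$-dimensional random walk, which is why $d=1,2$ are special.

Set $h=1/(k^2n)$, $r=2\pi\sqrt h$ and $\Lambda=\{k+1,\dots,2k\}^d$. Define $\Theta:\mathbb R^d\to\mathbb R^\Lambda$ by
$$\Theta_\ell(x)=\sum_{p\in\ell+k\mathbb Z^d}(1-2|x-p|)_+.$$
At most one bump is nonzero at any point. Hence, for the $\ell^1$ norm $|\cdot|_1$, the map $\Theta$ is bounded by $1$ and is $2$-Lipschitz. Since $rk=2\pi/\sqrt n$, the map $y\mapsto\Theta(y/r)$ is well defined on $\mathbb T^d$. The *fingerprint* of $w$ is
$$Z_\ell(t)=\int_0^te^{-\kappa|\ell|^2(t-s)}\,r\,\Theta_\ell(w_s/r)\,ds,\qquad\ell\in\Lambda.$$
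It satisfies $|Z|_1\le Crk^{-2}$ and $|\dot Z|_1\le Cr$. In particular, it is $1$-Lipschitz in time for large $k$.

**Lemma 4.1.** *There are $c_0,c_1,C_1>0$ with the following property. Let $k=\lceil(C_1\log M)^{1/d}\rceil$ and $\varepsilon=c_1k^{-3}/n$. For every $t\in[T/4,T/2]$ and every deterministic set $\mathcal Z\subset\mathbb R^\Lambda$ of at most $M$ points, the Euclidean distance satisfies*
$$\mathbb P\big(\operatorname{dist}(Z(t),\mathcal Z)\ge\varepsilon\big)\ge c_0.$$

*Proof.* The process $B_u=w_{t-k^{-2}+hu}/r$, $0\le u\le n$, is a Brownian motion with variance parameter $\sigma_0^2/4\pi^2$. Write $B=\bar B+\gamma$, where $\bar B$ interpolates $B$ linearly between integer times.

Multiplying the bridge $\gamma|_{[a,a+1]}$ by an independent uniform sign $\eta_a$, for each $a$, preserves the law of $w$. Thus $Z(t)$ has the law of $z+rh\sum_{a<n}\eta_aD_a$, where $z$ and the $D_a$ are independent of the signs, and
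$$D_a=\frac12\int_a^{a+1}\mathsf E_u\big(\Theta(\bar B_u+\gamma_u)-\Theta(\bar B_u-\gamma_u)\big)\,du.$$
Here $\mathsf E_u$ is diagonal with entries $e^{-\kappa|\ell|^2h(n-u)}\in[e^{-4d\kappa},1]$. Note that $|D_a|\le1$. We estimate two traces of $\Gamma=\sum_aD_aD_a^\top$.

*First trace.* Given $B_a$, choose $p\in\mathbb Z^d$ with $1\le|p-B_a|\le d+2$, and let $\ell\in\Lambda$ be congruent to $p$ modulo $k$. For a small fixed $\theta>0$, consider the event
$$|B_{a+1}-B_a|\le\tfrac18,\qquad|\gamma_u-(p-B_a)|\le\tfrac18\quad\text{for }u\in[a+\theta,a+1-\theta].$$
Its probability is at least $c$, because the bridge has full support and $p-B_a$ ranges over a bounded set. On this event and for these $u$, we have $\Theta_\ell(\bar B_u+\gamma_u)\ge\frac12$ and, for large $k$, $\Theta_\ell(\bar B_u-\gamma_u)=0$. Hence
$$2D_{a,\ell}\ge\tfrac12e^{-4d\kappa}(1-2\theta)-2\theta\ge c.$$
It follows that $\mathbb E\operatorname{tr}\Gamma\ge cn$, while always $\operatorname{tr}\Gamma\le n$.

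*Second trace.* We have $\langle D_a,D_{a'}\rangle^2\le|\langle D_a,D_{a'}\rangle|$. Also, $\langle\Theta(x),\Theta(x')\rangle$ vanishes unless $\operatorname{dist}(x-x',k\mathbb Z^d)\le1$. For $|a-a'|\ge2$, the sign symmetry and the bound on the periodized Gaussian density give
$$\mathbb E\langle D_a,D_{a'}\rangle^2\le\int_a^{a+1}\!\!\int_{a'}^{a'+1}\mathbb P\big(\operatorname{dist}(B_u-B_{u'},k\mathbb Z^d)\le1\big)\,du'du\le C\big(|a-a'|^{-d/2}+k^{-d}\big).$$
The remaining terms are at most $1$ each. By (5), $\mathbb E\operatorname{tr}\Gamma^2\le Cn^2k^{-d}$.

*Small balls.* By these bounds and Markov's inequality, there are constants for which the event
$$\{\operatorname{tr}\Gamma\ge c_2n,\quad\operatorname{tr}\Gamma^2\le C_2n^2k^{-d}\}$$
has probability at least $2c_0$. On this event, let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $2C_2n/(c_2k^d)$. The other eigenvalues sum to at most $c_2n/2$. The matrix $\mathsf A$ with columns $\Pi D_a$ therefore satisfies
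$$\|\mathsf A\|_{\rm HS}^2\ge c_2n/2,\qquad\|\mathsf A\|_{\rm op}^2\le Cnk^{-d}.$$
The small ball inequality of Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann [19, Corollary 2.4] states that, for every fixed matrix $\mathsf A$ and vector $y$,
$$\mathbb P\big(|\mathsf A\eta-y|<\tfrac12\|\mathsf A\|_{\rm HS}\big)\le2\exp\big(-c\|\mathsf A\|_{\rm HS}^2/\|\mathsf A\|_{\rm op}^2\big).$$
Here the right side is at most $2e^{-ck^d}\le1/(2M)$ for $C_1$ large. A union bound over $\mathcal Z$ finishes the proof, since $rh\sqrt n=2\pi k^{-3}/n$. ∎

From now on, $k$ and $\varepsilon$ are as in Lemma 4.1, so $\varepsilon\ge c\underline\rho_M$. We take $C_1$ large enough that $\varepsilon\le\min(r,T/4)$.

**Writing and reading.** The control will write $Z$ into the Fourier modes in $\Lambda$, read it back, and act on a function $\xi$ of it. Let $\xi:[0,T]\times\mathbb R^\Lambda\to[0,\varepsilon]$ be $1$-Lipschitz for the metric $|t-t'|+|z-z'|$. For $\lambda\in(0,1)$ and a scenario $w$, set
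$$\xi_t=\xi(t,Z(t)),\qquad Y_t=\int_0^te^{-4\kappa(t-s)}\xi_s\,ds,$$
and
$$\begin{aligned}
\nu_t(x)&=1+\frac{e^{-\kappa t}}{4d}\sum_i\cos x_i+\lambda\sum_{\ell\in\Lambda}\ell_1Z_\ell(t)\sin(\ell\cdot x)+2\lambda^2Y_t\sin2x_1,\\
\varphi_t(x)&=\lambda\sum_{\ell\in\Lambda}r\,\Theta_\ell(w_t/r)\cos(\ell\cdot x)+\lambda^2\xi_t\cos2x_1.
\end{aligned}\tag{6}$$

**Lemma 4.2.** *There is $\lambda>0$, independent of $M$ and $\xi$, for which some $v^\xi\in\mathbb V$ produces the flow $\mu_t=\mathsf T_{w_t}\nu_t$ in every scenario, with*
$$v^\xi(t,x+w_t,\mu_t)=\big(\varphi_t(x)/\nu_t(x),\ \lambda^2\xi_t\big)\in[-1,1]^2.\tag{7}$$

*Proof.* By (5), $r\le Ck^{-1-d/2}$. For small $\lambda$ we therefore have
$$\tfrac12\le\nu_t\le\tfrac32,\qquad|\nabla\nu_t|\le C,\qquad|\varphi_t|\le C\lambda k^{-1-d/2},\qquad|\nabla\varphi_t|\le C\lambda.$$
Consider two pairs $(t,w)$ and $(t',w')$. Mark the quantities attached to the second with primes, and put $\delta=|t-t'|+\mathcal W_2(\mu,\mu')$. The first Fourier coefficients are
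$$\int e^{\mathrm ix_i}\,d\mu_t=\frac{e^{-\kappa t}}{8d}\,e^{\mathrm iw_{t,i}},$$
so $\operatorname{dist}_{\mathbb T^d}(w_t,w'_{t'})\le C\delta$. Consequently $\|\nu-\nu'\|\le C\mathcal W_2(\nu,\nu')\le C\delta$. Since $\ell_1\asymp|\ell|$ on $\Lambda$, orthogonality gives
$$\lambda|Z-Z'|+\lambda^2|Y-Y'|\le C\delta.$$
Using Cauchy–Schwarz for the second estimate, we deduce
$$\lambda^2|\xi-\xi'|+\sup|\varphi-\varphi'|\le C\lambda\delta,\qquad\sup|\nu-\nu'|\le Ck^{1+d/2}\delta.$$
In the quotient $\varphi/\nu$, the factor $k^{1+d/2}$ is cancelled by the bound on $|\varphi|$. So (7) defines a single-valued, $C\lambda$-Lipschitz function on the set of all triples $(t,x,\mu_t)$ that occur. Extend each component by McShane's theorem, and choose $\lambda$ small enough that the extension lies in $\mathbb V$ and the values in (7) lie in $[-1,1]^2$.

Finally, (6) gives $\partial_t\nu=\kappa\Delta\nu-\partial_{x_1}\varphi$. This is the Fokker–Planck equation of $v^\xi$ in the moving frame, so uniqueness identifies the flow. ∎

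## 5 Examples

Write $Z^j$ for the fingerprint of $w^j$. In both examples we use $v^\xi$ with
$$\xi(t,z)=\min\{\varepsilon,\operatorname{dist}((t,z),\mathcal S)\},$$
where $\mathcal S$ is a subset of the union of the graphs of $Z^1,\dots,Z^M$. Since $Z^j$ is $1$-Lipschitz, the distance from $(t,z)$ to its full graph equals $|z-Z^j(t)|$.

**Example 1: Betting on a martingale (proof of Theorem 3.1(ii)).** Let
$$u(t,x)=e^{-(4\kappa+2\sigma_0^2)(T-t)}\sin2x_1,\qquad f=-\operatorname{clip}(a_1)\,\partial_{x_1}u,\qquad g=u(T,\cdot).$$
Since $\partial_tu+\frac12(\sigma^2+\sigma_0^2)\Delta u=0$, Itô's formula gives $J(v)=\int u(0,\cdot)\,d\mu_0=0$ for every $v\in\mathbb V$.

In a given scenario, only the modes $\sin2x_1$ and $\cos2x_1$ in (6) contribute to the cost. Thus
$$\mathcal J(v^\xi,w)=\lambda^2\int_0^T\xi(t,Z(t))\,Q_t(w)\,dt,$$
where
$$Q_t(w)=e^{-4\kappa(T-t)}\Big(\cos2w_{T,1}-e^{-2\sigma_0^2(T-t)}\cos2w_{t,1}\Big).$$
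Take $\mathcal S=\{(s,Z^j(s)):s\le T,\ j\le M,\ Q_s(w^j)\ge0\}$. The integrand is then nonpositive on every training scenario.

Fix $j$ and $t\in[T/4,T/2]$. Apply Lemma 4.1 conditionally on the other scenarios. With probability at least $c_0$, the point $Z^j(t)$ is at distance at least $\varepsilon$ from every $Z^{j'}(t)$ with $j'\ne j$.

Put $\theta=e^{-\sigma_0^2T/2}$. Given all scenarios up to time $T/2$, the event $\cos2w^j_{T,1}\le-(1+\theta)/2$ has probability at least $c$. On this event,
$$Q_s(w^j)\le-e^{-4\kappa T}(1-\theta)/2\qquad\text{for all }s\le3T/4.$$
The points that scenario $j$ contributes to $\mathcal S$ are then at distance at least $T/4$ from $(t,Z^j(t))$.

When both events occur, $\xi(t,Z^j(t))=\varepsilon$. Integrating over $t$ and averaging over $j$ gives
$$\mathbb E\inf_{\mathbb V}J_M\le\mathbb EJ_M(v^\xi)\le-c\varepsilon\le\inf_{\mathbb V}J-c\underline\rho_M.\qquad∎$$

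**Example 2: A minimizer that fails out of sample (proof of Theorem 3.1(iii)).** Let $f=\min(|a_2|,1)$ and $g=0$, so that $\inf J=\inf J_M=0$. Let $\mathcal S$ be the whole union of the graphs. Then $J_M(v^\xi)=0$. Lemma 4.1, applied to a fresh scenario, gives
$$J(v^\xi)=\lambda^2\int_0^T\mathbb E\,\xi(t,Z(t))\,dt\ge\lambda^2c_0\,\varepsilon\,T/4\ge c\underline\rho_M.\qquad∎$$

## 6 Conclusion and limitations

**Conclusion.** A Lipschitz bound makes training over population-dependent controls consistent, but only at a logarithmic rate in the worst case. This holds however small the positive constant $V$ is, and however strong the idiosyncratic noise. For $d\ge3$, the proofs give the exponent a simple meaning: modes of frequency $k$ retain about $k^d$ bits of the common noise at Wasserstein resolution $k^{-d-3}$, and about $\log M$ bits identify a training scenario.

**Limitations.** Factors of $\log\log M$ remain between the bounds for $d\le2$. On $\mathbb R^d$ we prove only the upper bound of Remark 3.4. The lower bounds are worst-case statements about minimization over all of $\mathbb V$ on a fixed sample. They do not cover a fixed network architecture, or the implementation in [6], which draws a new population at each gradient step.

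## 7 Related work

The control class and the objective come from [6], which extends the method of [4]. The theory in [6] compares expected costs and does not treat sampling in $M$. Sharp rates in the number of agents, such as those of Munoz [15], also concern expected costs.

Reppen and Soner [18] showed in discrete time that trained feedbacks can become anticipative by recognizing the sample path, and gave Rademacher bounds. Example 1 uses their mechanism. Here, however, the Lipschitz constant is fixed, and the control has to create the identifying information itself. Baros, Cohen and Reisinger [1] and He, Filipović and Gonon [12] prove generalization bounds for classes of neural controls. Javeed and Milz [14] study sampling error in time-discretized control. We know of no earlier matching bounds for the class $\mathbb V$ under common noise.

Quantization and empirical convergence of entire Brownian or diffusion paths are studied in [8, 7, 2], where the characteristic order is $(\log M)^{-1/2}$. Proposition 3.3 goes past that order because it needs only single-time codes.

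Several tools are classical. The moving frame is standard in mean field theory [3]. The contraction of high frequencies in Appendix A is the squeezing argument for dissipative equations [10]. The gain from averaging between grid points is familiar from strong approximation with additive noise [5]. Lemma A.2 uses Maurey's empirical method [17]. The use of the distance to the sample as a test function goes back at least to Dudley [9].

## A Proofs of the results in Sections 2 and 3

**Proof of Lemma 2.1.** The divergence maps $H^a$ to $H^{a-1}$, and multiplication by a bounded Lipschitz function is bounded on $H^a$ for $|a|\le1$. For $\nu\in\mathcal K$, the flux $\nu\beta$ is bounded in $L^2$ and Lipschitz in $(t,y)$ with values in $L^2$. For $\nu,\nu'\in\mathcal K$, with drifts $\beta,\beta'$,
$$\|\nu\beta-\nu'\beta'\|\le\|(\nu-\nu')\beta\|+C\sup|\beta-\beta'|\le C\|\nu-\nu'\|.$$
This proves (a). Part (b) follows from $\mathcal W_2(\nu,\nu')\le C\|\nu-\nu'\|$.

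For (c), use $\|S_t\|_{H^a\to H^{a+3/2}}\le Ct^{-3/4}$ in (1). Starting from (a), it successively bounds $\nu$ in $H^{1/2}$, $\Psi$ in $H^{-1/2}$, $\nu$ in $H^1$, and $\Psi$ in $L^2$. Then (2) and $\mu_0\in C^2$ give
$$\|\nu_{s+\delta}-\nu_s\|_0\le C\delta\log(e+1/\delta).$$
It remains to note that $\|G(t,y,\nu)-G(t,y,\nu')\|\le C\|\nu-\nu'\|_0$ on $\mathcal K$. ∎

**One time window.** Fix $v$, a window $[s_0,t]$ of length $\tau$, a point $y_0$, and the value $\zeta$ of a trajectory at time $s_0$. In the next two lemmas, $w_s=y_0+\sigma_0(W^0_s-W^0_{s_0})$ and
$$z_s=S_{s-s_0}\zeta+\int_{s_0}^sS_{s-s'}G(s',w_{s'},z_{s'})\,ds'.$$
Every realization of $z$ is a piece of a trajectory.

We will use the following observation, which we call *centering*. If a finitely valued variable $\hat U$ approximates $U$ in root mean square, we may assume that its values are realizations of $U$, at the price of doubling the error. Indeed, on each level set of $\hat U$, choose a realization of $U$ whose squared distance to $\hat U$ is at most the conditional mean.

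**Lemma A.1.** *For every $n\ge1$, there is a random path $\bar z$ taking at most $e^{Cn}$ values such that*
$$\sup_{s\in[s_0,t]}\big(\mathbb E\|z_s-\bar z_s\|^2\big)^{1/2}\le C\big(\tau^{3/2}/n+e^{-n/2}\big).$$

*Proof.* Let $h=\tau/n$, and write
$$w_{s_0+ah}=y_0+\sigma_0\sqrt h\,(\mathsf c_a+U_a),\qquad\mathsf c_a\in\mathbb Z^d,\quad U_a\in[0,1)^d.$$
Given $\mathsf c=(\mathsf c_a)$, the density of $(U_1,\dots,U_n)$ is a product of one-variable factors and of the factors $e^{U_a\cdot U_{a+1}}\in[1,e^d]$. So $(U_a)$ is conditionally a Markov chain, with transition densities of the form
$$\frac{e^{u\cdot u'}\psi_a(u')}{\int e^{u\cdot u''}\psi_a(u'')\,du''}\ \ge\ e^{-d}\,\frac{\psi_a(u')}{\int\psi_a}.$$
Each transition therefore contracts total variation by the factor $1-e^{-d}$.

Let $\Phi(s,y)\in H$ be bounded, $C$-Lipschitz in $y$, and determined by $\mathsf c$. We claim that
$$\operatorname{Var}\Big(\int_{s_0}^t\Phi(s,w_s)\,ds\,\Big|\,\mathsf c\Big)\le Cnh^3.\tag{8}$$
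Given both $\mathsf c$ and $U$, the integrals over the $n$ subintervals are independent. Each has variance at most $Ch^3$, by comparison with the linear interpolation of $w$. Their conditional means are functions of $(U_a,U_{a+1})$ with oscillation at most $Ch^{3/2}$. Given $\mathsf c$, the covariance of the means with indices $a<a'$ is at most $Ch^3(1-e^{-d})^{a'-a-1}$ in absolute value. Summing proves (8).

Let $\bar z$ solve the equation for $z$ with $G(s,w_s,\cdot)$ replaced by $\bar G(s,\cdot)=\mathbb E[G(s,w_s,\cdot)\mid\mathsf c]$. It exists by Picard iteration, is bounded, and depends only on $\mathsf c$. We have
$$\|z_s-\bar z_s\|\le C\int_{s_0}^s\frac{\|z_{s'}-\bar z_{s'}\|}{\sqrt{s-s'}}\,ds'+\Big\|\int_{s_0}^sS_{s-s'}\big(G(s',w_{s'},\bar z_{s'})-\bar G(s',\bar z_{s'})\big)\,ds'\Big\|.$$
Taking $L^2(\mathbb P)$ norms and applying (8) and (3) bounds the error by $C\sqrt{nh^3}=C\tau^{3/2}/n$.

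Finally, $\sum_a|\mathsf c_{a+1}-\mathsf c_a|_1\le Cn$ outside an event of probability $e^{-n}$. There are at most $e^{C'n}$ such integer sequences with $\mathsf c_0=0$. On the exceptional event, replace $\bar z$ by $0$. ∎

**Lemma A.2.** *If $k\ge2$ is a power of two and $\tau\le k^{-2}$, then $z_t$ has an $(e^{C\mathsf b_k},C\varepsilon_k)$-code.*

*Proof.* For $d\ge2$, apply Lemma A.1 with $n=k^d$.

Let $d=1$ and $k=2^{i_0}$. We write $\lessapprox$ for inequality up to a factor $C$ times an absolute power of $\log k$. We may assume $\tau\ge k^{-5}$, since otherwise $\|z_t-S_\tau\zeta\|\le Ck^{-5}$.

*Step 1: reduction to additive functionals.* By Lemma A.1 with $n=k$, the variable $\int_{s_0}^t(t-s)^{-1/2}\|z_s-\bar z_s\|\,ds$ has $L^2(\mathbb P)$ norm at most $Ck^{-5}$. By centering in this path norm, we may assume that the $e^{Ck}$ values of $\bar z$ are pieces of trajectories. Up to an $L^2(\mathbb P)$ error $Ck^{-5}$, the variable $z_t-S_\tau\zeta$ equals
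$$\mathcal I(w)=\int_{s_0}^t\Phi(s,w_s)\,ds,\qquad\Phi(s,y)=S_{t-s}G(s,y,\bar z_s).$$
We will define a set of good paths, not depending on $\bar z$, of probability at least $1-Ck^{-10}$. It then suffices, for each fixed value of $\bar z$, to cover $\{\mathcal I(w):w\text{ good}\}$ by $K$ balls of radius $\lessapprox k^{-5}$, with $\log K\lessapprox k$.

*Step 2: good paths.* For $0\le i\le i_0$, let $\mathcal D_i$ be the partition of the window into $2^i$ equal intervals, and let $r_i=\sqrt\tau\,2^{i/2}/k$. For $I\in\mathcal D_i$, let $m_I$ be the occupation measure on $\mathbb R$ of $w$ during $I$. Let $\bar m_I$ be obtained by spreading its mass uniformly within each cell of the grid $r_i\mathbb Z$. Call $w$ good if, for all these intervals,
$$\operatorname{osc}_Iw\lessapprox|I|^{1/2},\qquad\|m_I-\bar m_I\|_{\rm TV}\lessapprox r_i^{1/2}|I|^{3/4}.\tag{9}$$

To estimate the probability of (9), rescale $I$ to length one. The cells then have length $2^i/k\le1$. Tanaka's formula and the Burkholder–Davis–Gundy inequality give the standard local time estimate
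$$\|\mathsf L^x-\mathsf L^{x'}\|_{L^p(\mathbb P)}\le Cp\,|x-x'|^{1/2}\qquad(p\ge2,\ |x-x'|\le1).$$
The rescaled path stays within $C\log k$ of its starting point except with probability $k^{-11}$. Integrate the local time estimate over the cells meeting that range, and apply Markov's inequality with $p\asymp\log k$. This gives (9) for each $I$ except with probability $Ck^{-11}$. There are fewer than $2k$ intervals.

*Step 3: main part.* Let $s_I$ be the left endpoint of $I$, and let $I'$ be its parent. Set $\Phi_I=\Phi(s_I,\cdot)-\Phi(s_{I'},\cdot)$, with $\Phi_I=\Phi(s_0,\cdot)$ for the whole window. Telescoping gives
$$\mathcal I(w)=\sum_{i\le i_0}\sum_{I\in\mathcal D_i}\int\Phi_I\,dm_I+\sum_{I\in\mathcal D_{i_0}}\int_I\big(\Phi(s,w_s)-\Phi(s_I,w_s)\big)\,ds.$$
Define the main part by replacing $m_I$ with $\bar m_I$ in the first sum, and $w_s$ with $w_{s_I}$ in the second.

By (9), a good path visits $\lessapprox k2^{-i}$ cells during $I\in\mathcal D_i$. The main part is therefore determined by $\lessapprox k$ cells and their masses, together with $k$ positions. Each cell has polynomially many possible locations. Rounding masses and positions to multiples of $k^{-7}$ gives a cover of the required size and radius for the main part.

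*Step 4: remainder.* Let $a_I=\sup_{s,s'\in I'}\|S_{t-s}-S_{t-s'}\|_{H\to H}$, with $a_I=1$ for the whole window. By (2), $\sum_{I\in\mathcal D_i}a_I\le C(1+i)$. By Lemma 2.1(a) and (c), for $s,s'\in I'$,
$$\|\Phi(s,y)-\Phi(s',y)-\Phi(s,y')+\Phi(s',y')\|\lessapprox|I|+a_I|y-y'|.$$
The measure $m_I-\bar m_I$ has zero mass on each cell. When integrating against it, we may thus subtract from $\Phi_I$ its value at the left end of the cell.

The remainder is then an integral $\int\mathsf D\,d\omega$. Here $\mathsf D$ ranges over mixed increments of $\Phi$ as above and increments of $\Phi(s_0,\cdot)$, and $\omega$ is a signed measure of total variation at most $C$. By (9),
$$\int\|\mathsf D\|\,d|\omega|\lessapprox\sum_{i\le i_0}\sum_{I\in\mathcal D_i}(|I|+a_Ir_i)\,r_i^{1/2}|I|^{3/4}+\sum_{I\in\mathcal D_{i_0}}|I|\big(|I|+a_I|I|^{1/2}\big)\lessapprox k^{-9/2}.$$
For the first sum we used $r_i^{1/2}|I|^{3/4}\le k^{-5/2}2^{-i/2}$ and $\sum_{I\in\mathcal D_i}(|I|+a_Ir_i)\lessapprox k^{-2}2^{i/2}$. For the second we used $|I|\le k^{-3}$.

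By Lemma 2.1(c), $\Phi$ is uniformly $\frac12$-Hölder on $[s_0,t]\times\mathbb T$. Each increment $\mathsf D$ is therefore within $k^{-5}$ of one of polynomially many fixed vectors. Up to an error $Ck^{-5}$, the remainder lies in $\varrho$ times the absolutely convex hull of $D\le Ck^C$ fixed unit vectors, with $\varrho\lessapprox k^{-9/2}$.

Every point of that hull is the mean of a random vector taking values among $0$ and the $2D$ signed unit vectors. Averaging $k$ independent copies shows that the hull is covered by $(2D+1)^k$ balls of radius $k^{-1/2}$. After scaling by $\varrho$, the radius is $\lessapprox k^{-5}$. Adding the covers from Steps 3 and 4 completes the proof. ∎

**Proof of Proposition 3.2.** We construct $(K_k,e_k)$-codes for all $t$ and $v$ by induction on $k$. For $k=2$, a single point suffices. We will show that one can take
$$\log K_k=\log K_{k/2}+C\mathsf b_k,\qquad e_k=2^{-d-5}e_{k/2}+C\varepsilon_k.\tag{10}$$
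Since $\mathsf b_{k/2}\le\mathsf b_k/2$ and $\varepsilon_{k/2}\le2^{d+4}\varepsilon_k$, this proves the proposition.

If $t\le k^{-2}$, apply Lemma A.2 on $[0,t]$. Otherwise, let $s_0=t-k^{-2}$. By induction and centering, there is a function $\zeta$ of $\nu_{s_0}$ taking at most $K_{k/2}$ values, all attained by trajectories at time $s_0$, such that $\mathsf d=\|\nu_{s_0}-\zeta\|$ has $L^2(\mathbb P)$ norm at most $2e_{k/2}$.

Let $z'$ be the solution started from $\zeta$ at time $s_0$ and driven by the actual scenario. Round $w_{s_0}$ to a point $y_0$ of an $\varepsilon_k$-net of the torus, keeping the later increments. By (3), this changes $z'_t$ by at most $C\varepsilon_k$. The later increments are independent of $(\zeta,y_0)$, so Lemma A.2 applies conditionally. Hence $z'_t$ has a $(K_{k/2}e^{C\mathsf b_k},C\varepsilon_k)$-code.

It remains to encode $u=\nu_t-z'_t$. By (3), $\sup_{s_0\le s\le t}\|\nu_s-z'_s\|\le C\mathsf d$. Let $P$ project onto the frequencies $|\ell|\le Ak$. By Lemma 2.1(a),
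$$\|u-Pu\|\le\Big(e^{-\kappa A^2}+C\int_0^\infty s^{-1/2}e^{-\kappa A^2k^2s/2}\,ds\Big)\mathsf d\le2^{-d-7}\mathsf d$$
for a large constant $A$.

The vector $Pu$ has norm at most $C\mathsf d\le C$ and lies in a space of dimension at most $(3Ak)^d$. For each dyadic radius $R$ between $\varepsilon_k$ and $2C$, take a $\delta R$-net of the ball of radius $R$ in that space, where $\delta$ is a small constant. Together with $0$, these nets contain at most $e^{Ck^d}$ points. One of these points is within $2^{-d-7}\mathsf d+\varepsilon_k$ of $Pu$. Adding them to the code of $z'_t$ proves (10). ∎

**Proof of Proposition 3.5.** It suffices to treat one population and a fixed scenario $w$. Let $\mathcal G$ be the class of vector fields $\Gamma(t,x,y)$ on $[0,T]\times\mathbb T^{2d}$ that are bounded, Lipschitz in $(x,y)$ and $\frac12$-Hölder in $t$, all with constant $C$. For suitable $C$, it contains $\beta^v(t,x,\mathsf T_y\nu^v_t)$ for every $v\in\mathbb V$.

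For $\Gamma\in\mathcal G$, run noninteracting particles $\bar X^i$ with drift $\Gamma(t,x,w_t)$, using the initial states and noises of Problem 3. Let $\bar\mu^{N,\Gamma}_t$ be their empirical distribution and $\mu^\Gamma_t$ their common law. By Gronwall's lemma, the particles are pathwise Lipschitz in $\Gamma$ for the supremum norm.

The pairs $(\Gamma,\phi)$, with $\phi$ a $1$-Lipschitz test function vanishing at $0$, admit a $\delta$-net of size $\exp(C\delta^{-2d-2})$. Kantorovich duality and Hoeffding's maximal inequality give, for each $t$,
$$\mathbb E\sup_{\Gamma\in\mathcal G}\mathcal W_1(\bar\mu^{N,\Gamma}_t,\mu^\Gamma_t)\le C\delta+C\delta^{-d-1}N^{-1/2}\le CN^{-1/(2d+4)},$$
with $\delta=N^{-1/(2d+4)}$. The same bound holds for $\mathcal W_2^2$, since $\mathcal W_2^2\le C\mathcal W_1$ on the torus.

For the field $\Gamma$ associated with $v$, we have $\mu^\Gamma_t=\mu_t$. Gronwall's lemma compares the interacting particles $X^i$ with $\bar X^i$ pathwise:
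$$\frac1N\sum_i|X^i_t-\bar X^i_t|^2\le C\int_0^t\mathcal W_2(\bar\mu^{N,\Gamma}_s,\mu^\Gamma_s)^2\,ds.$$
The claim follows from the Lipschitz continuity of $v,f,g$ and the Cauchy–Schwarz inequality. ∎
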